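\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}_T(\alpha)}
\newcommand{\CC}{\mathrm{CC}_T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Horizon-Free Online Learning for Approximately-Convex Functions with Adversarial Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning in $\real^d$ with adversarial $\alpha$-approximately convex cost and consumption functions and a total resource budget $B$. Sarkar, Mukhopadhyay and Sinha obtained $O(\alpha\sqrt T)$ $\alpha$-regret and $O(\alpha(B+\sqrt T)\log T)$ consumption over $T$ rounds. Under the same assumptions, we remove the horizon from both bounds. Let $\OPT$ be the cost of the best fixed action that respects the budget. Our deterministic policy uses first-order feedback, knows neither $T$ nor $\OPT$, and has $\alpha$-regret $O(\alpha(\sqrt d+d^{1/4}\sqrt{\OPT}))$ and consumption $O(\alpha(B+\sqrt d)\log(2+\OPT/\sqrt d))$. When tuned for $O(\alpha\sqrt T)$ regret, it consumes $O(\alpha B\log T+\alpha\min\{\sqrt d\log T,\sqrt{T\log T}\})$, and at most $(\frac12+o(1))\alpha B\ln T$ once $B\gg\sqrt d$. Lower bounds show that these guarantees, including the leading constant, are optimal when the dimension is at least polylogarithmic and the budget is not close to linear.
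\end{abstract}

\section{Introduction}

In online learning with a long-term constraint, a learner picks actions $x_1,\dots,x_T$ from a convex set $\X\subseteq\real^d$. Each action has a cost $f_t(x_t)$ and uses up an amount $g_t(x_t)$ of a resource, and both functions are chosen by an adversary. The learner is compared with the best fixed action whose total consumption is at most $B$. It cannot in general match the cost $\OPT$ of this action and also stay within the budget \cite{mannor,immorlica}. The question is how much more it has to consume.

Sarkar, Mukhopadhyay and Sinha \cite{sms} studied this question for $\alpha$-approximately convex functions, which include all non-negative convex functions. Their main theorem gives $\alpha$-regret $O(\alpha\sqrt T)$ and cumulative consumption (CC) $O(\alpha(B+\sqrt T)\log T)$. The theorem holds for every budget, but its bound has the same order for all $B\le\sqrt T$. Moreover, both guarantees grow with $T$ even when some feasible action has no cost at all. The lower bound usually cited for the additive $\sqrt T$ term \cite{sv24} needs the dimension to grow with $T$.

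We show that neither guarantee needs to involve the horizon. The following table compares the orders of the bounds, omitting the common factor $\alpha$ and the scale of the problem.
\begin{center}
\begin{tabular}{lll}
\hline
& $\alpha$-regret & Cumulative consumption\\
\hline
Main theorem of \cite{sms} & $\sqrt T$ & $(B+\sqrt T)\log T$\\
Corollary \ref{cor}(a) & $\sqrt d+d^{1/4}\sqrt{\OPT}$ & $(B+\sqrt d)\log(2+\OPT/\sqrt d)$\\
Corollary \ref{cor}(b) & $\sqrt T$ & $B\log T+\min\{\sqrt d\log T,\sqrt{T\log T}\}$\\
\hline
\end{tabular}
\end{center}
We make three contributions.
\begin{enumerate}
\item \textbf{Lifted surrogate functions.} We attach a positive semidefinite matrix to the action and replace each observed function by a convex surrogate on the enlarged space. Learning a surrogate costs only a small fraction of the observed function value. This fraction can be set separately for the cost and for each resource.
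\item \textbf{Horizon-free learning with a budget.} Theorem \ref{main} gives both of the new rows above. In fixed dimension and at $O(\sqrt T)$ regret, the additive term in the consumption drops from $\sqrt T\log T$ to $\log T$ for every budget. The coefficient of $B$ stays free of the dimension.
\item \textbf{Lower bounds.} Section \ref{sec:lb} shows that the factor $\alpha$, the logarithm, its leading constant and the additive term are all needed, in the parameter ranges stated there.
\end{enumerate}
Section \ref{sec:related} discusses earlier work and Section \ref{sec:problem} states the problem. The surrogates are introduced in Section \ref{sec:lift}, and the policy is analyzed in Section \ref{sec:policy}. Section \ref{sec:lb} contains the lower bounds and Section \ref{sec:conc} lists open questions. Deferred proofs and the case of several resources are in the appendices.

\section{Related Work}\label{sec:related}

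\paragraph{Per-Round Constraints:} If $B=0$, the benchmark is feasible in every round and CC is the cumulative constraint violation. For convex functions, Sinha and Vaze \cite{sv24} obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation by a Lyapunov argument, which we also use. They later obtained $\tilde O(\sqrt{dT}+T^\beta)$ regret with $\tilde O(dT^{1-\beta})$ violation \cite{sv25}. At $O(\sqrt T)$ regret, geometric methods give violation $O(T^{1/3})$ for $d=2$ \cite{bmv} and $O(\sqrt T)$ in any fixed dimension \cite{sc}. These methods rely on the nested sets of actions that have never violated a constraint. With a positive budget those sets can be empty.

\paragraph{Long-term Constraints:} The closest work is \cite{sms}, whose model and benchmark we keep. In adversarial Bandits with Knapsacks the learner must stop when its budget runs out, and the logarithmic loss appears in the reward instead \cite{immorlica}. Sublinear regret under a hard budget is possible against benchmarks that stay near a pacing schedule \cite{braverman}. We place no restriction on when the benchmark spends. Approximate convexity is the cost version of the upper-linearizability of Pedramfar and Aggarwal \cite{pa}.

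\paragraph{Horizon-Free Online Learning:} For online inverse linear optimization, Cai et al.\ \cite{cai} obtained $O(d)$ regret efficiently by replacing a log-determinant potential with a trace power. Sakaue \cite{sakaue-a} obtained the optimal $O(\sqrt d)$. Gupta et al.\ \cite{gupta} attained it in polynomial time by revoking a metric update once the iterate has moved away from it. Our construction draws on the trace-power and revocation ideas. It realizes them inside one convex objective, which lets us combine losses of different and changing weights. The matrix square-root regularizer appears in \cite{azlo}, and surrogates centered at the played point appear in \cite{metagrad}.

For online convex optimization without a budget, Sakaue \cite{sakaue-b} established minimax small-loss bounds. We therefore do not claim the rate $\sqrt d+d^{1/4}\sqrt{\OPT}$ by itself as new. Inserting such a bound into the reduction of \cite{sms} does not give our result. On the loss $f_t+pg_t$ with a large price $p$, it produces a cross term of order $d^{1/4}\sqrt{p\,\OPT}$, which leads to a polynomial trade-off between regret and consumption as in \cite{sv25}. Our regret decomposition has no such term.

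\section{Problem Formulation}\label{sec:problem}

Let $\X\subseteq\real^d$ be non-empty, closed and convex, with Euclidean diameter at most $D$. For $\alpha\ge1$, a function $f:\X\to\real_+$ is \emph{$\alpha$-approximately convex} if every $x\in\X$ has a \emph{generalized subgradient} $H_f(x)$ such that
\begin{equation}\label{approx}
f(x)\le\alpha f(u)+\ip{H_f(x)}{x-u}\qquad\text{for all }u\in\X.
\end{equation}
In round $t$ the learner plays $x_t\in\X$. The adversary sees $x_t$ and picks $\alpha$-approximately convex functions $f_t,g_t$ whose generalized subgradients have norm at most $\alpha G$. Our policy knows $\X,\alpha,G,D$ and the budget $B\ge0$. It reads only the values and the generalized subgradients of $f_t$ and $g_t$ at $x_t$.

We assume that $\X^\star=\{u\in\X:\sum_{t\le T}g_t(u)\le B\}$ is non-empty, and define
\[
\OPT=\inf_{u\in\X^\star}\sum_{t=1}^Tf_t(u),\qquad
\Reg=\sum_{t=1}^Tf_t(x_t)-\alpha\,\OPT,\qquad
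\CC=\sum_{t=1}^Tg_t(x_t).
\]
This is the setting of the main theorem of \cite{sms}. Throughout, $s_+=\max\{s,0\}$ and
\[
A=GD\sqrt d .
\]

\paragraph{Normalization:} Multiply all points by $\sqrt d/D$, and all function values and budgets by $\sqrt d/(GD)$. This gives
\begin{equation}\label{units}
G=1,\qquad D=\sqrt d,\qquad A=d.
\end{equation}
The policy and its analysis are written in these units. Theorems are stated in the original units.

\section{The Class of Lifted Surrogate Functions}\label{sec:lift}

Let $\mathcal W$ be the set of pairs $w=(x,M)$, where $x\in\X$ and $M$ is a symmetric positive semidefinite $d\times d$ matrix. We use the norm $(\|x\|^2+\|M\|_F^2)^{1/2}$. Informally, $M$ measures the learner's uncertainty around $x$, and a benchmark action $u$ corresponds to $(u,0)$. Fix $x_1\in\X$ and define
\[
\Psi(x,M)=\tfrac12\|x-x_1\|^2+\tr\big(\tfrac12M^2-2M^{1/2}+\tfrac32I\big).
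\]
Since $\tr M^{1/2}$ is concave, $\Psi$ is $1$-strongly convex. Also,
\begin{equation}\label{range}
\min\Psi=\Psi(x_1,I)=0,\qquad \Psi(u,0)\le2d\quad\text{for all }u\in\X.
\end{equation}
Let $U$ be a random variable with density $\pi(\xi)=\frac34(1-\xi^2)_+$, and define the smoothed hinge
\[
\psi(s,m)=\E(mU-s)_+,\qquad s\in\real,\ m\ge0 .
\]
It is jointly convex and non-decreasing in $m$, and $\psi(s,0)=(-s)_+$. For $\|a\|\le1$ and $\bar x\in\X$, put
\[
\psi_{a,\bar x}(x,M)=\psi\big(\ip a{x-\bar x},\ \|Ma\|^{3/2}\big).
\]
This function is convex on $\mathcal W$, and it vanishes if $a=0$.

\begin{definition}
The class $\F$ consists of the functions on $\mathcal W$ of the form
\[
F=\Psi+(\text{an affine function of }x)+\sum_j\beta_j\psi_{a_j,\bar x_j},
\]
where the sum is finite, $\beta_j\ge0$, $0<\|a_j\|\le1$ and $\bar x_j\in\X$.
\end{definition}

Every $F\in\F$ is continuous and $1$-strongly convex, so it has a unique minimizer. The first lemma says that $F$ is strongly curved in the directions where the minimizing matrix is small.

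\begin{lemma}[Curvature]\label{curv}
Let $w=(x,M)$ minimize $F\in\F$. Then $0\prec M\preceq I$. For every $\dot w=(\dot x,\dot M)$ with $\dot M$ symmetric,
\[
\nabla^2F(w)[\dot w,\dot w]\ge\tfrac18\|\dot w\|_M^2,\qquad\text{where }\ \|\dot w\|_M^2=\dot x^\top M^{-3/2}\dot x+\tr(\dot MM^{-3/2}\dot M).
\]
\end{lemma}

Adding a linear function that vanishes at the minimizer usually lowers the minimum. These decreases are the source of the $\sqrt T$ in standard regret bounds. The second lemma shows that a small multiple of the smoothed hinge prevents the decrease.

\begin{lemma}[Stability]\label{stab}
Let $(\bar x,\bar M)$ minimize $F\in\F$, let $\|a\|\le1$ and $0<\epsilon\le1$, and put $\ell(x,M)=\ip a{x-\bar x}+\epsilon\psi_{a,\bar x}(x,M)$. Then $\min(F+\frac{\epsilon}{100}\ell)\ge\min F$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. Now suppose that a value $v\ge0$ and a vector $a$ with $\|a\|\le1$ have been observed at $\bar x$. Given $\kappa>0$, define the \emph{fee}
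\[
\delta=\min\Big\{v,\ \frac1{2\kappa},\ \frac{100v}\kappa\Big\}.
\]
Define the \emph{surrogate} of $(v,a,\bar x,\kappa)$ by the first case below that applies:
\[
\ell(x,M)=\begin{cases}
0&\text{if }\delta=v,\\
\ip a{x-\bar x}+\frac1{2\kappa}&\text{if }\delta=\frac1{2\kappa},\\
\ip a{x-\bar x}+\frac{100}\kappa\,\psi_{a,\bar x}(x,M)&\text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{surr}
The surrogate $\ell$ and the fee $\delta$ have the following properties.
\begin{enumerate}
\item[(i)] If the minimizer of $F\in\F$ has first component $\bar x$, then $\min(F+\ell/\kappa)\ge\min F$.
\item[(ii)] For every $u\in\X$, $\ \ell(u,0)\le(v+\ip a{u-\bar x})_+-v+\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $s=\ip a{u-\bar x}$ and $h=(v+s)_+$, so that $h\ge0$ and $s\le h-v$. In the first case both claims are immediate. In the second case (ii) is immediate, and strong convexity gives
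\[
(F+\ell/\kappa)(x,M)\ge\min F+\tfrac12\big(\|x-\bar x\|-1/\kappa\big)^2.
\]
In the third case $\delta=100v/\kappa<v$, so $\epsilon=100/\kappa<1$, and (i) is Lemma \ref{stab}. The map $s\mapsto s+\epsilon(-s)_+$ is non-decreasing. Hence $\ell(u,0)\le h-v+\epsilon(v-h)_+\le h-v+\epsilon v$, which is (ii).
\end{proof}

\section{Horizon-Free Learning with Budget Constraints}\label{sec:policy}

After playing $x_t$, the learner records
\begin{equation}\label{data}
v_t=\frac{f_t(x_t)}\alpha,\quad a_t=\frac{H_{f_t}(x_t)}\alpha,\qquad
c_t=\min\Big\{\frac{g_t(x_t)}\alpha,\sqrt d\Big\},\quad b_t=\frac{H_{g_t}(x_t)}\alpha .
\end{equation}
By \eqref{approx}, \eqref{units} and non-negativity, every $u\in\X$ satisfies
\begin{equation}\label{minor}
\begin{gathered}
h_t(u):=(v_t+\ip{a_t}{u-x_t})_+\le f_t(u),\qquad (c_t+\ip{b_t}{u-x_t})_+\le g_t(u),\\
g_t(x_t)/\alpha\le c_t+g_t(u).
\end{gathered}
\end{equation}
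Approximate convexity is used only through \eqref{minor}.

\paragraph{The Regret Decomposition Inequality:} Fix $\theta>0$. Let $\kappa_t>0$ and $p_t\ge0$ be non-decreasing sequences whose $t$-th terms are known before round $t$. We call $p_t$ the price of the resource. Let $\ell^f_t,\delta^f_t$ be the surrogate and fee of $(v_t,a_t,x_t,\kappa_t)$, and let $\ell^g_t,\delta^g_t$ be those of $(c_t,b_t,x_t,\theta)$. The learner plays the first component $x_t$ of the minimizer of
\begin{equation}\label{ftrl}
F_t=\Gamma_t\Psi+\sum_{s<t}\big(\ell^f_s+p_s\ell^g_s\big),\qquad\Gamma_t=\kappa_t+p_t\theta .
\end{equation}
Note that $F_t/\Gamma_t\in\F$. The cost and the resource each receive their own share of this objective:
\begin{equation}\label{split}
F_t+\ell^f_t+p_t\ell^g_t=\kappa_t\Big(\frac{F_t}{\Gamma_t}+\frac{\ell^f_t}{\kappa_t}\Big)+p_t\theta\Big(\frac{F_t}{\Gamma_t}+\frac{\ell^g_t}\theta\Big).
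\end{equation}
By Proposition \ref{surr}(i), each bracket is everywhere at least $\min F_t/\Gamma_t$. So the left side is everywhere at least $\min F_t$. Since $\Psi\ge0$ and $\Gamma_t$ is non-decreasing, it follows that $\min F_{t+1}\ge\min F_t\ge\dots\ge\min F_1=0$.

Fix $u\in\X^\star$. The left side of \eqref{split} for $t=T$ is non-negative at $(u,0)$. Apply \eqref{range}, Proposition \ref{surr}(ii), \eqref{minor} and $\sum_tp_tg_t(u)\le p_TB$ to obtain
\begin{equation}\label{decomp}
\sum_{t=1}^T\big(v_t-h_t(u)\big)+\sum_{t=1}^Tp_t(c_t-\delta^g_t)\ \le\ \Big(2d\kappa_T+\sum_{t=1}^T\delta^f_t\Big)+p_T(B+2d\theta).
\end{equation}
On the right side, the price multiplies a quantity that depends on neither the costs nor the number of rounds.

\subsection{Algorithm Design and Analysis}

We let $\kappa_t$ grow with the fees paid on the costs, which balances the two terms in the bracket of \eqref{decomp}. The price is the derivative of a Lyapunov function of the consumption net of fees. For a regret allowance $R>0$, set
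\[
K=B+2d\theta+\sqrt d,\qquad\Phi(Q)=R\,\frac{e^{y}}{1+y},\quad\text{where }y=Q/K\ge0 .
\]
Differentiation gives $K\Phi'=Rye^y/(1+y)^2$ and $K^2\Phi''=R(1+y^2)e^y/(1+y)^3$. Thus $\Phi$ is convex and non-decreasing, $\Phi'(0)=0$, and
\begin{equation}\label{gap}
\Phi(Q)-K\Phi'(Q)=R\,\frac{e^y}{(1+y)^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Horizon-free policy with a budget, in the units \eqref{units}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\X$, $x_1\in\X$, $\alpha$, budget $B$, parameters $R,\theta>0$.
\STATE Set $Q_0=0$ and $\kappa_1=1/(2\sqrt d)$.
\FOR{$t=1,2,\dots$}
\STATE Set $p_t=\Phi'(Q_{t-1})$.
\STATE Compute the minimizer $(x_t,M_t)$ of \eqref{ftrl} over $\mathcal W$ and play $x_t$.
\STATE Record \eqref{data}. Form the surrogates $\ell^f_t,\ell^g_t$ and the fees $\delta^f_t,\delta^g_t$.
\STATE Set $\kappa_{t+1}=\kappa_t+\delta^f_t/(2d)$ and $Q_t=Q_{t-1}+c_t-\delta^g_t$.
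\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is the resulting policy. Since $0\le\delta^g_t\le c_t$, the increments of $Q_t$ lie in $[0,\sqrt d]$, and the prices are non-decreasing as required. To state the main result, define
\[
\Lambda(Z)=1+\ln Z+2\ln(4+2\ln Z),\qquad Z\ge1 .
\]

\begin{theorem}\label{main}
In the setting of Section \ref{sec:problem}, run Algorithm \ref{alg} with any $R>0$, and let
\[
Z=1+\frac{\min\{\OPT+602A,\ 5GDT\}}R .
\]
For every $\theta>0$,
\begin{equation}\label{regbd}
\Reg\le\alpha\min\Big\{R+4GD\sqrt T,\ \ 2R+3100A+49\sqrt{A\,\OPT}\Big\}.
\end{equation}
For $\theta=200+7\sqrt{B/A}$, which depends on neither $T$ nor $\OPT$,
\begin{equation}\label{cc1}
\CC\le\alpha\,\Lambda(Z)\big(B+29\sqrt{AB}+802A\big).
\end{equation}
For $\theta=\sqrt{T/(4d\bar\Lambda)}$, where $\bar\Lambda=\Lambda(1+5GDT/R)$,
\begin{equation}\label{cc2}
\CC\le\alpha\,\Lambda(Z)(B+GD)+2\alpha GD\sqrt{T\bar\Lambda}.
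\end{equation}
\end{theorem}

Two choices of $R$ give the bounds announced in the introduction. In part (b), we choose $\theta$ in advance by comparing \eqref{cc1} and \eqref{cc2} with $\bar\Lambda$ in place of $\Lambda(Z)$.

\begin{corollary}\label{cor}
(a) With $R=A$ and the first choice of $\theta$, at every horizon for which $\X^\star\neq\emptyset$,
\[
\Reg=O\big(\alpha(A+\sqrt{A\,\OPT})\big),\qquad\CC=O\big(\alpha(B+A)\ln(2+\OPT/A)\big).
\]
(b) With $T\ge2$ and $R=GD\sqrt T$, we have $\Reg\le5\alpha GD\sqrt T$ and
\[
\CC=O\big(\alpha B\ln T+\alpha GD\min\{\sqrt d\ln T,\sqrt{T\ln T}\}\big).
\]
If in addition $B/A\to\infty$ as $T\to\infty$, then $\CC\le(\frac12+o(1))\alpha B\ln T$. All hidden constants are absolute.
\end{corollary}

\paragraph{Remarks:} The proof in \cite{sms} gives $\CC\le(2+o(1))\alpha(B+GD\sqrt{2T})\ln T$ for uniformly bounded costs. Theorem \ref{main} needs no bound on the function values. With $k$ resources, the regret bound is unchanged and $Z$ becomes $kZ$ (Appendix \ref{app:multi}).

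Our rounds are more expensive than the gradient steps of \cite{sms}. Round $t$ solves a strongly convex program with $O(d^2)$ variables and $O(t)$ explicit terms. An approximate solution is enough. Indeed, moving the center of a surrogate by $\zeta_t$ changes the surrogate by at most $\zeta_t$ everywhere. Playing a point of $\X$ within $\zeta_t=R/(2t^2(1+p_t))$ of the exact action therefore adds at most $R$ to the right side of \eqref{decomp}.

\subsection{Proof of Theorem \ref{main}}

Put $V=\sum_{t\le T}v_t$, so that $\Reg=\alpha(V-\OPT)$. Put $\mathcal E=4d\kappa_{T+1}$. Since $\sum_t\delta^f_t=2d(\kappa_{T+1}-\kappa_1)$, the bracket in \eqref{decomp} is at most $\mathcal E$.

We first bound $\mathcal E$. As $\kappa_t^2\ge1/(4d)$, we have $\kappa_{t+1}-\kappa_t\le1/(4d\kappa_t)\le\kappa_t$. Therefore
\[
\kappa_{t+1}^2-\kappa_t^2\le\frac{3\kappa_t\delta^f_t}{2d}\le\frac3{2d}\min\Big\{\frac12,\ 100v_t\Big\}.
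\]
Summing gives $\mathcal E^2\le4d+\min\{12dT,\,2400dV\}$. It follows that
\begin{equation}\label{Ebd}
\mathcal E\le4\sqrt{dT}\qquad\text{and}\qquad\mathcal E\le2d+\sqrt{2400dV}\le V+602d .
\end{equation}
Next, the convexity of $\Phi$ and $0\le Q_t-Q_{t-1}\le\sqrt d$ give
\[
\Phi(Q_t)-\Phi(Q_{t-1})\le p_{t+1}(Q_t-Q_{t-1})\le p_t(c_t-\delta^g_t)+\sqrt d\,(p_{t+1}-p_t).
\]
Sum this over $t$, using $\Phi(0)=R$ and $p_1=0$, and insert the result in \eqref{decomp}. The price terms total at most $Kp_{T+1}=K\Phi'(Q_T)$. By \eqref{gap}, with $y=Q_T/K$,
\begin{equation}\label{key}
\sum_{t=1}^T\big(v_t-h_t(u)\big)+R\,\frac{e^y}{(1+y)^2}\le R+\mathcal E\qquad\text{for all }u\in\X^\star .
\end{equation}
Since $h_t\le f_t$, taking the supremum over $u$ shows that \eqref{key} also holds with $V-\OPT$ in place of the sum.

\paragraph{Regret Bound:} We have $V-\OPT\le R+\mathcal E$, and the first bound in \eqref{regbd} follows from \eqref{Ebd}. Also $V\le\OPT+R+2d+49\sqrt{dV}$, which implies $\sqrt V\le49\sqrt d+\sqrt{\OPT+R+2d}$. Substituting back and using $49\sqrt{dR}\le R+601d$, we get
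\[
V-\OPT\le R+2403d+49\sqrt{d(\OPT+R+2d)}\le2R+3100d+49\sqrt{d\,\OPT}.
\]

\paragraph{CC Bound:} By \eqref{Ebd}, $\mathcal E-(V-\OPT)\le\OPT+602d$. Moreover, $v_t-h_t(u)=\min\{v_t,\ip{a_t}{x_t-u}\}\ge-\sqrt d$, so $\mathcal E-\sum_t(v_t-h_t(u))\le5\sqrt d\,T$. Hence \eqref{key} gives $e^y/(1+y)^2\le Z$, that is,
\[
y\le\ln Z+2\ln(1+y).
\]
Since $2\ln(1+y)\le(y+3)/2$ for $y\ge0$, we get $y\le2\ln Z+3$. Using this inside the logarithm yields $1+y\le\Lambda(Z)$. The last inequality of \eqref{minor} and $B\le K$ now give
\begin{equation}\label{ccgen}
\frac{\CC}\alpha\le B+Q_T+\sum_{t=1}^T\delta^g_t\le K\Lambda(Z)+\min\Big\{\frac T{2\theta},\ \frac{100}\theta\cdot\frac{\CC}\alpha\Big\}.
\end{equation}
For the first choice of $\theta$, put $\nu=\theta-100=100+7\sqrt{B/d}$. Then \eqref{ccgen} gives $\CC\le\alpha\Lambda(Z)(1+100/\nu)K$. As $K\le B+201d+2d\nu$,
\[
\Big(1+\frac{100}\nu\Big)K\le B+401d+2d\nu+\frac{100B}\nu+\frac{20100d}\nu\le B+29\sqrt{dB}+802d .
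\]
This is \eqref{cc1}. For the second choice, both $2d\theta\Lambda(Z)$ and $T/(2\theta)$ are at most $\sqrt{dT\bar\Lambda}$, so \eqref{ccgen} gives \eqref{cc2}. \qed

\section{Lower Bounds}\label{sec:lb}

In this section a policy may be randomized, may know $T$, and sees the whole of $f_t$ and $g_t$ after round $t$. Adversaries must satisfy the assumptions of Section \ref{sec:problem}. The letters $c,C$ denote positive absolute constants.

The regret bound \eqref{regbd} has the best possible order, apart from the allowance $R$, even without a constraint. For $\alpha=1$ this is the usual random-sign argument; see also \cite{sakaue-b}.

\begin{proposition}\label{reglb}
For $d\ge2$, $T\ge1$ and $L\ge0$, there is a decision set on which every policy has an adversary with $g_t\equiv0$, $\OPT\le L$ and $\E\,\Reg\ge c\alpha\min\{GD\sqrt T,\ A+\sqrt{AL}\}$.
\end{proposition}

For the consumption, call a policy \emph{$R$-competitive} if, against every adversary,
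\[
\E\,\Reg\le\alpha\big(R+\sqrt{R\,\E\,\OPT}\big).
\]
This covers both uniform and small-loss guarantees. The policies of Corollary \ref{cor}(a) and (b) are competitive with $R=3102A$ and $R=5GD\sqrt T$, respectively.

\begin{theorem}\label{lb}
Let $d\ge3$, $0<R<L\le GDT$ and $\lambda=\ln(L/R)$. Suppose that $\lambda\ge C$, $T\ge\lambda^4$ and $0\le B\le GDT/\lambda^4$. For each statement below, there is a decision set on which every $R$-competitive policy has an adversary with $\OPT\le L$ for which the statement holds.
\begin{enumerate}
\item $\E\,\CC\ge c\alpha B\lambda$.
\item If $d\ge2\lambda^2$, then $\E\,\CC\ge\alpha B(\lambda-9\ln\lambda-2)$.
\item If $d\ge\lambda$, then $\E\,\CC\ge c\alpha\min\{A\lambda,\ GD\sqrt{T\lambda}\}$.
\end{enumerate}
\end{theorem}

Apply the theorem with $R=3102A$ and large $T$ for Corollary \ref{cor}(a), and with $R=5GD\sqrt T$ and $L=GDT$ for Corollary \ref{cor}(b). In the range of the theorem, both consumption bounds are then optimal up to an absolute constant whenever $B\ge A$ or $d\ge\lambda$. If $B\gg A$ and $d\ge2\lambda^2$, the leading constant of \eqref{cc1} is optimal too.

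\paragraph{Proof outline:} Multiplying a convex function by $\alpha$ at the played point alone reduces the problem to $\alpha=1$. The adversary then raises the stakes geometrically over a sequence of phases. Each phase has its own good action, and the game may end after any phase. The learner must pay for every phase, while the benchmark pays only for the last one. Such stopping constructions are used in \cite{immorlica,sms}, and part 3 combines them with the coordinate-by-coordinate constraints of \cite{sv24}. Appendix \ref{app:lb} gives the proofs.

\section{Conclusion}\label{sec:conc}

With non-negative approximately convex functions, regret and consumption can both be bounded in terms of the budget, the dimension and the optimal cost, with no reference to the horizon. Our lower bounds do not determine the lower-order terms $\sqrt{AB}$ and $\ln\ln Z$ in \eqref{cc1}. They also do not cover the additive term when $d<\lambda$ or the leading constant when $d<2\lambda^2$. Finally, it would be useful to obtain Theorem \ref{main} with a running time per round that does not grow with $t$.

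\appendix

\section{Proofs for Section \ref{sec:lift}}\label{app:lemmas}

We first record some derivatives. For $m>0$ and $\xi=s/m$,
\[
\partial_s\psi=-\Pr(U>\xi)\in[-1,0],\qquad
\partial_m\psi=\E[U\mathbf 1\{U>\xi\}]=q(\xi):=\tfrac3{16}\big((1-\xi^2)_+\big)^2,
\]
\[
\nabla^2\psi\,[(\dot s,\dot m),(\dot s,\dot m)]=\frac{\pi(\xi)}m(\dot s-\xi\dot m)^2 .
\]
In particular, $\psi$ is $C^2$ for $m>0$, $\psi(0,m)=\frac3{16}m$, and $0\le q\le\min\{\pi,\frac3{16}\}$.

Let $a\ne0$ and $M\succ0$, and write $s=\ip a{x-\bar x}$, $n=\|Ma\|>0$ and $m=n^{3/2}$. Dots denote derivatives in the direction $\dot w=(\dot x,\dot M)$. Then $\dot s=\ip a{\dot x}$ and
\[
\dot m=\tfrac32n^{-1/2}\ip{Ma}{\dot Ma},\qquad
\ddot m=\tfrac32n^{-1/2}\|\dot Ma\|^2-\tfrac34n^{-5/2}\ip{Ma}{\dot Ma}^2 .
\]
With $Y=n^{-1/2}\|\dot Ma\|^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mder}
|\dot m|\le\tfrac32n^{1/2}\|\dot Ma\|,\qquad\dot m^2/m\le\tfrac94Y,\qquad\ddot m\ge\tfrac34Y .
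\end{equation}
The formula for any $F\in\F$ defines a $C^2$ function on the open set $\{(x,M):x\in\real^d,\ M\succ0\}$.

\subsection{Proof of Lemma \ref{curv}}

Suppose that $M$ is singular. Replacing $M$ by $M+\tau I$ lowers $-2\tr M^{1/2}$ by at least $2\sqrt\tau$ and changes all other terms by $O(\tau)$. For small $\tau>0$ this contradicts optimality, so $M\succ0$.

The derivative of $F$ in $M$ therefore vanishes. Let $n_j,\xi_j$ be the values of $n,\xi$ for the $j$-th term at the minimizer, and define
\[
\omega_j=\tfrac32\beta_jq(\xi_j)n_j^{-1/2}\ge0,\qquad S=I+\sum_j\omega_ja_ja_j^\top .
\]
The first-order condition reads $\frac12(SM+MS)=M^{-1/2}$. In an eigenbasis of $M$, with eigenvalues $\mu_i$, it says $\frac12(\mu_i+\mu_k)S_{ik}=\mathbf 1\{i=k\}\mu_i^{-1/2}$. Hence
\begin{equation}\label{S}
S=M^{-3/2}.
\end{equation}
Since $S\succeq I$, we get $M\preceq I$, and so $n_j\le1$ for all $j$.

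Consider one function $\psi_{a,\bar x}$ in the sum, dropping the index $j$. Put $X=(\dot s-\xi\dot m)^2/m$. By \eqref{mder}, its second derivative in the direction $\dot w$ is
\[
\pi(\xi)X+q(\xi)\ddot m\ \ge\ \tfrac34q(\xi)(X+Y).
\]
If $q(\xi)>0$, then $|\xi|<1$, so $\dot s^2\le4(\dot s-\xi\dot m)^2+\frac43\dot m^2$. As $n\le1$, we have $n^{-1/2}\le1/m$, and \eqref{mder} gives $n^{-1/2}\dot s^2\le4X+3Y$. Thus $n^{-1/2}(\dot s^2+\|\dot Ma\|^2)\le4(X+Y)$. The second derivative is therefore at least
\[
\tfrac3{16}\,q(\xi)\,n^{-1/2}\big(\ip a{\dot x}^2+\|\dot Ma\|^2\big),
\]
and this is also true when $q(\xi)=0$. The Hessian of $\Psi$ is at least the identity. Summing all terms,
\begin{align*}
\nabla^2F(w)[\dot w,\dot w]&\ge\|\dot x\|^2+\|\dot M\|_F^2+\tfrac18\sum_j\omega_j\big(\ip{a_j}{\dot x}^2+\|\dot Ma_j\|^2\big)\\
&\ge\tfrac18\big(\dot x^\top S\dot x+\tr(\dot MS\dot M)\big).
\end{align*}
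Equation \eqref{S} completes the proof. \qed

\subsection{Proof of Lemma \ref{stab}}

If $a=0$, then $\ell=0$. Assume $a\ne0$, and let $s,n,m$ refer to this $a$ and $\bar x$.

\paragraph{Local bounds.} Let $0\prec M\preceq I$. H\"older's inequality in an eigenbasis of $M$ gives
\[
\|M^{3/4}a\|^2\le\|Ma\|^{3/2}\|a\|^{1/2}\le m .
\]
Hence both $|\dot s|\le\|M^{3/4}a\|\,\|M^{-3/4}\dot x\|$ and $\|\dot Ma\|\le\|\dot MM^{-3/4}\|_F\,\|M^{3/4}a\|$ are at most $\sqrt m\,\|\dot w\|_M$. We have $\dot\ell=(1+\epsilon\,\partial_s\psi)\dot s+\epsilon q(\xi)\dot m$, so $|\dot\ell|\le|\dot s|+\frac3{16}|\dot m|$. By \eqref{mder} and $n\le1$,
\begin{equation}\label{local}
|\dot m|\le\tfrac32\sqrt m\,\|\dot w\|_M,\qquad|\dot\ell|\le\tfrac43\sqrt m\,\|\dot w\|_M .
\end{equation}
Using $|\dot s|\le\|\dot x\|$ and $\|\dot Ma\|\le\|\dot M\|_F$ instead shows that $\|\nabla\ell\|\le\frac43$ at such points.

\paragraph{The path of minimizers.} Let $\eta=\epsilon/100$. For $\tau\in[0,\eta]$, let $w(\tau)$ minimize $F^\tau=F+\tau\ell$. Since $F^\tau\in\F$, Lemma \ref{curv} applies at every $w(\tau)$. Write $w=w(\tau)$ and $w'=w(\tau')$. Adding the first-order optimality conditions on the convex set $\mathcal W$ at these two points gives
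\begin{equation}\label{vi}
\ip{\nabla F^\tau(w')-\nabla F^\tau(w)}{w'-w}\le-(\tau'-\tau)\ip{\nabla\ell(w')}{w'-w}.
\end{equation}
The left side is at least $\|w'-w\|^2$. So the path is $\frac43$-Lipschitz, and it is differentiable almost everywhere. At a point of differentiability, with $\dot w=dw/d\tau$, divide \eqref{vi} by $(\tau'-\tau)^2$ and let $\tau'\to\tau$. Lemma \ref{curv} and \eqref{local} give
\[
\tfrac18\|\dot w\|_M^2\le\nabla^2F^\tau(w)[\dot w,\dot w]\le-\dot\ell\le\tfrac43\sqrt m\,\|\dot w\|_M .
\]
Thus $\|\dot w\|_M\le\frac{32}3\sqrt m$. By \eqref{local} again, for almost every $\tau$,
\[
\Big|\frac d{d\tau}m(w(\tau))\Big|\le16\,m(w(\tau)),\qquad\Big|\frac d{d\tau}\ell(w(\tau))\Big|\le16\,m(w(\tau)).
\]

\paragraph{Integration.} Both $m(w(\tau))$ and $\ell(w(\tau))$ are Lipschitz in $\tau$. With $m_0=m(w(0))$, Gr\"onwall's inequality gives $m(w(\tau))\le m_0e^{16\tau}$. At $\tau=0$ we have $s=0$, so $\ell(w(0))=\frac3{16}\epsilon m_0$. Therefore
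\[
\ell(w(\eta))\ge m_0\big(\tfrac3{16}\epsilon-(e^{0.16\epsilon}-1)\big)\ge0,
\]
because $e^{0.16\epsilon}-1\le\epsilon(e^{0.16}-1)\le0.18\epsilon$. Finally, $\min F^\eta=F(w(\eta))+\eta\,\ell(w(\eta))\ge\min F$. \qed

\section{Proofs of the Lower Bounds}\label{app:lb}

By scaling, assume $G=D=3$. This leaves $\lambda$ unchanged.

\paragraph{Reduction to $\alpha=1$.} Each decision set below has the form $\X=\mathcal Y\times[0,1]$, padded with zero coordinates to lie in $\real^d$. The functions we construct are non-negative, convex and $3$-Lipschitz, and they ignore the factor $[0,1]$. Given such a function $\phi$ in round $t$, the adversary presents the function $\tilde\phi$ that equals $\alpha\phi$ at $x_t$ and $\phi$ elsewhere. Since $\phi\le\tilde\phi\le\alpha\phi$, inequality \eqref{approx} holds with $\alpha$ times a subgradient of $\phi$.

This change does not affect $\OPT$ or the existence of a feasible action, because the benchmark can choose its $[0,1]$ coordinate to avoid all played points. The learner's cost and consumption are multiplied by $\alpha$. So $\Reg$ and $\CC$ are exactly $\alpha$ times the regret and consumption in the convex game, and it suffices to treat $\alpha=1$.

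\subsection{Proof of Proposition \ref{reglb}}

Let $n=\min\{d-1,T\}$ and $k=\max\{1,\lfloor\min\{T/n,L/\sqrt n\}\rfloor\}$. Let $\mathcal Y=[-n^{-1/2},n^{-1/2}]^n$, with coordinates $z_i$. For each $i\le n$, play $k$ rounds of $f_t=n^{-1/2}-\sigma_tz_i$ with independent uniform signs $\sigma_t$. All remaining functions are zero.

The learner's expected cost is $k\sqrt n$. If $S_i$ is the sum of the signs for coordinate $i$, then $\OPT=k\sqrt n-\sum_i|S_i|/\sqrt n$. This is zero if $k=1$, and at most $k\sqrt n\le L$ otherwise. By Khintchine's inequality, $\E|S_i|\ge\sqrt{k/3}$, so the expected regret is at least $\sqrt{nk/3}$. Finally,
\[
nk\ge\max\{n,\tfrac12\min\{T,L\sqrt n\}\}\ge c\min\{T,\ d+L\sqrt d\}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{lb}}

Throughout, $\lambda$ exceeds a large absolute constant, and $\lambda'=\lambda-9\ln\lambda$. We use $N$ phases of $\tau=\lfloor T/N\rfloor$ rounds, with stakes $P_j=\lambda^5R\rho^{j-1}$. The parameters are
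\[
(N,\rho)=(\lfloor\lambda/10\rfloor,\,100)\ \text{ in parts 1 and 3},\qquad(N,\rho)=(\lceil\lambda^2\rceil,\,e^{\lambda'/N})\ \text{ in part 2}.
\]
In both cases $\rho^N\le e^{\lambda'}$ and $\tau\ge T/(2N)\ge2$. Consequently,
\begin{equation}\label{stakes}
\lambda^5R\le P_j\le L/\lambda^4,\qquad\max\{P_j,B\}/\tau\le18N/\lambda^4 .
\end{equation}
Each part specifies affine functions $y_1,\dots,y_N\le1$ on $\mathcal Y$. In phase $j$ the cost is
\[
f_t=(P_j/\tau)(1-y_j).
\]
\emph{Adversary $J$} plays phases $1,\dots,J$ and then only zero functions. The distribution of play up to the end of phase $j$ is the same against all adversaries $J\ge j$. Let $\bar y_j$ be the expected average of $y_j(x_t)$ over phase $j$. The lower bounds hold against adversary $N$. In each part this adversary has $\OPT\le NP_N\le L$.

Parts 1 and 3 use the following consequence of \eqref{stakes} and $R$-competitiveness:
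\begin{equation}\label{cheap}
\begin{gathered}
\text{if adversary $J$ always has $\OPT\le P_J/64$,}\\
\text{then the expected cost in phase $J$ is at most $P_J/32$.}
\end{gathered}
\end{equation}

\paragraph{Part 1.} Let $\mathcal Y\subset\real^2$ be the convex hull of the points $u_k=(k/N,k^2/N^2)$, $1\le k\le N$. Define
\[
y_j(x)=1-\big(N^2x^{(2)}-2jNx^{(1)}+j^2\big),\qquad\text{so that }\ y_j(u_k)=1-(k-j)^2 .
\]
In phase $j$, let $g_t=(B/\tau)(y_j)_+$. Each $y_j$ is $3N^2$-Lipschitz, so $f_t$ and $g_t$ are $3$-Lipschitz by \eqref{stakes}. Against adversary $J$, the action $u_J$ consumes exactly $B$ and costs at most $P_J\sum_{i\ge1}i^2100^{-i}\le P_J/64$. By \eqref{cheap}, $\bar y_J\ge1/2$ for every $J$. Hence $\E\,\CC\ge BN/2\ge cB\lambda$.

\paragraph{Part 2.} Let $\mathcal Y$ be the probability simplex in $\real^N$, with coordinates $y_j$. In phase $j$, let $g_t=(B/\tau)y_j$. The functions are $3$-Lipschitz by \eqref{stakes}. Against adversary $J$, the $J$-th vertex is feasible and costs $\sum_{j<J}P_j\le NP_J$. By \eqref{stakes}, the permitted regret is at most $R+\sqrt{RNP_J}\le P_J/\lambda$. Hence
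\[
S_J:=\sum_{j\le J}P_j\bar y_j\ge(1-1/\lambda)P_J\qquad\text{for every }J.
\]
Summation by parts gives
\[
\sum_{j=1}^N\bar y_j=\frac{S_N}{P_N}+\sum_{j<N}\frac{S_j}{P_j}\Big(1-\frac1\rho\Big)\ge\Big(1-\frac1\lambda\Big)N\big(1-e^{-\lambda'/N}\big)\ge\Big(1-\frac1\lambda\Big)\Big(\lambda'-\frac12\Big)\ge\lambda'-2 .
\]
Here we used $1-e^{-z}\ge z-z^2/2$ and $N\ge\lambda^2$. Since $\E\,\CC=B\sum_j\bar y_j$, the claim follows.

\paragraph{Part 3.} Let $n=\min\{\lfloor d/2\rfloor,\lfloor\tau/2\rfloor\}\ge1$. Let $\mathcal Y$ be the product of the simplex in $\real^N$, with coordinates $y_j$, and the cube $[-n^{-1/2},n^{-1/2}]^n$, with coordinates $z_i$. Then $\X$ uses $N+n+1\le d$ coordinates and has diameter at most $\sqrt7$.

Call a round of phase $j$ \emph{active} if $y_j(x_t)\ge3/4$. In the $i$-th active round of phase $j$, for $i\le n$, the adversary picks a sign $\sigma_{j,i}$ with $\sigma_{j,i}z_i(x_t)\ge0$ and sets
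\[
g_t=\Big(\sigma_{j,i}z_i+\frac{2y_j-1}{\sqrt n}\Big)_+ .
\]
This function is $\sqrt5$-Lipschitz, and $g_t(x_t)\ge1/(2\sqrt n)$. In all other rounds $g_t=0$.

Against adversary $J$, take the $J$-th vertex of the simplex, with $z_i=-\sigma_{J,i}/\sqrt n$ whenever that sign was drawn and $z_i=0$ otherwise. This action consumes nothing in phase $J$ by the choice of $z$. It consumes nothing in a phase $j<J$ because $y_j=0$. Its cost is at most $P_J/99$, so \eqref{cheap} applies.

If phase $J$ has fewer than $n\le\tau/2$ active rounds, the learner's cost in that phase is at least $P_J/8$. By Markov's inequality this has probability at most $1/4$. So every phase contributes at least $\frac34\cdot\frac{\sqrt n}2$ to the expected consumption, and
\[
\E\,\CC\ge\tfrac38N\sqrt n\ge c\min\{\lambda\sqrt d,\ \sqrt{T\lambda}\}.
\]
This completes the proof. \qed

\section{Extension to Multiple Resources}\label{app:multi}

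Suppose that there are $k$ resources with consumption functions $g_{t,i}$ and budgets $B_i$, and that $\X^\star$ is the non-empty set of actions meeting all $k$ budgets. Give resource $i$ its own parameter $\theta_i$, scale $K_i=B_i+2d\theta_i+\sqrt d$, surrogates $\ell^g_{t,i}$, queue $Q_{t,i}$ and price $p_{t,i}$. Use $R/k$ in place of $R$ in its Lyapunov function. The learner minimizes
\[
F_t=\Gamma_t\Psi+\sum_{s<t}\Big(\ell^f_s+\sum_ip_{s,i}\ell^g_{s,i}\Big),\qquad\Gamma_t=\kappa_t+\sum_ip_{t,i}\theta_i .
\]
Identity \eqref{split} now has $k+1$ brackets, and Proposition \ref{surr}(i) applies to each. So \eqref{decomp} holds with its price terms summed over $i$. Treating each resource as in the proof of Theorem \ref{main} gives, with $y_i=Q_{T,i}/K_i$,
\[
\sum_{t=1}^T\big(v_t-h_t(u)\big)+\frac Rk\sum_{i=1}^k\frac{e^{y_i}}{(1+y_i)^2}\le R+\mathcal E\qquad\text{for all }u\in\X^\star .
\]
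The estimate \eqref{Ebd} is unchanged, so the regret bound \eqref{regbd} holds with no dependence on $k$. Keeping one term of the second sum gives $e^{y_i}/(1+y_i)^2\le kZ$. Hence each resource satisfies \eqref{cc1} with $B_i$ in place of $B$ and $\Lambda(kZ)$ in place of $\Lambda(Z)$. The same substitutions, with $\bar\Lambda=\Lambda(k(1+5GDT/R))$, give the analogue of \eqref{cc2}.

\end{document}
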